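# Iteration complexity of the active-set algorithm for shape-restricted additive Cox regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape-restricted additive Cox models are fitted by an active-set algorithm that adds the knot with the largest gradient, refits, and discards knots whose coefficients reach zero. We determine how fast this algorithm converges on data drawn from the model.

We assume bounded covariates, standard design and censoring conditions, and strict shapes: the first derivative of a monotone component, or the second derivative of a convex or concave one, is bounded away from zero and infinity. Put $k=2$ if all components are convex or concave, and $k=1$ otherwise. The spacing of the candidate knots may be anywhere between $(\log n)^2/n$ and order $n^{-1/(2k+1)}$.

With probability tending to one, the squared estimation error after $t$ iterations has exact order $t^{-2k}$, until it reaches $(\log^2n/n)^{2k/(2k+1)}$. Up to logarithms, statistical accuracy therefore takes $n^{1/5}$ iterations when $k=2$ and $n^{1/3}$ when $k=1$, however fine the grid. No method that adds one knot at a time has a better rate. If the least favorable direction is smooth, the linear coefficients are already semiparametrically efficient once $t/n^{1/(4k)}\to\infty$.

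## 1 Introduction

A restriction such as monotonicity or convexity lets the data choose the knots of a regression spline. Chen and Samworth (2016) developed this approach for generalized additive models, and Chung et al. (2018) for a monotone effect in the Cox model. Deng et al. (2021) introduced the shape-restricted additive Cox model, SR-Cox. Lang, Liu and Qin (2024) obtained convergence rates for its maximum partial likelihood estimator and proved efficiency of the linear coefficients. That theory concerns the exact maximizer and does not address the cost of finding it.

The standard computational tool is an active-set algorithm that goes back to Lawson and Hanson (1974) and Wolfe (1976). Statisticians also know it as support reduction (Groeneboom, Jongbloed and Wellner, 2008). Deng et al. report that its iteration count is close to the number of selected knots, and that convex fits need fewer iterations than monotone ones. For isotonic least squares the first observation has a structural explanation, since a greedy split is never undone (Luss, Rosset and Shahar, 2012). With a convex component, or with several components, a knot can be added, dropped and added again.

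General optimization theory does not explain these observations. Wolfe's method can take exponentially many steps (De Loera, Haddock and Rademacher, 2020). Its general guarantee for the objective is $O(1/t)$ (Chakrabarty, Jain and Kothari, 2014). At that rate, statistical accuracy would take $n^{4/5}$ iterations for convex components and $n^{2/3}$ for monotone ones, which reverses the observed ordering. Linear convergence results depend on the conditioning of the whole dictionary (Lacoste-Julien and Jaggi, 2015), or hold eventually for one fixed nondegenerate problem (Bredies et al., 2024). Here the conditioning deteriorates as the grid is refined, and the number of knots grows with $n$.

The closest earlier result is that of Siegel and Xu (2022). They show that the orthogonal greedy algorithm attains the optimal approximation rate for step and hinge dictionaries. That algorithm has a quadratic loss and no sign constraints, and it keeps every function that it selects.

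In this paper we prove the optimal rate for the SR-Cox algorithm itself, with its sign constraints, deletions and nonquadratic likelihood. Under the assumptions of Sections 2 and 3, which include strict shapes, the results are as follows.

- The squared error falls as $t^{-4}$ when all components are convex or concave, and as $t^{-2}$ otherwise, down to the statistical error. The constants do not depend on the number of candidate knots.
- A constant multiple of the final number of knots is enough iterations to reach that error.
- If the least favorable direction is smooth, efficient estimation of the linear coefficients needs only slightly more than $n^{1/8}$ iterations, or $n^{1/4}$ if a monotone component is present.

No warm start and no bound on the parameter space are used. The proof shows that the largest gradient controls the error on every short interval. It follows that knots close to a newly added knot survive the deletions long enough for the likelihood to improve by a definite amount. The local estimate adapts the cutoff argument for interior energy estimates (Nitsche and Schatz, 1974). The use of strict curvature to limit the distance between knots is familiar from the study of exact convex estimators (Groeneboom, Jongbloed and Wellner, 2001).

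Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 The additive Cox regression model

We observe $n$ independent copies of $(T,\delta,V)$. Here $T$ is the observed time, $\delta$ is the failure indicator, and $V=(Z,X)$ with $X\in[0,1]^d$. The dimensions of $Z$ and $X$ are fixed. The hazard at time $y$ is
$$
\lambda_0(y)\exp\{f^\circ(V)\},\qquad f^\circ(z,x)=z^\top\beta^\circ+\sum_{j=1}^d r_j^\circ(x_j).
$$

Let $P_n$ be the empirical measure, $Y(y)=1\{T\ge y\}$, and $\bar N(y)=P_n[\delta 1\{T\le y\}]$. The normalized negative log partial likelihood is
$$
F(f)=-P_n[\delta f]+\int\log P_n[Y(y)e^f]\,d\bar N(y).
$$
It is convex and is unchanged by adding a constant to $f$. We write $F'(f)[\varphi]$ for its derivative at $f$ in the direction $\varphi$.

Additive functions are identified up to constants and represented as $f=z^\top\beta+\sum_jr_j$ with $\int_0^1r_j=0$. We set
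$$
\|f\|_\alpha^\alpha=|\beta|^\alpha+\sum_j\int_0^1|r_j|^\alpha\quad(\alpha=1,2),\qquad 
\|f\|_\infty=|\beta|+\sum_j\sup|r_j|,
$$
and $\|f\|=\|f\|_2$.

Each component has an order $k_j$ and a sign $\sigma_j$. Order 1 means increasing ($\sigma_j=1$) or decreasing ($\sigma_j=-1$). Order 2 means convex ($\sigma_j=1$) or concave ($\sigma_j=-1$). Put $k=\min_jk_j$.

**Assumptions.**

A1). Failure and censoring are independent given $V$. Follow-up ends at a time $y_*$ with $\Lambda_0(y_*)=\int_0^{y_*}\lambda_0<\infty$. Both $P(T=y_*\mid V)$ and $P(\delta=1\mid V)$ are bounded away from zero.

A2). $Z$ is bounded and $E\operatorname{Var}(Z\mid X)$ is nonsingular. The density of $X$ is bounded away from zero and infinity on $[0,1]^d$.

A3). The derivative of $r_j^\circ$ of order $k_j-1$ is Lipschitz, and $\sigma_j(r_j^\circ)^{(k_j)}$ is almost everywhere at least a positive constant.

A subject with $T=y_*$ will be called a *survivor*. Strictness conditions like A3 also appear in the efficiency theorem of Lang, Liu and Qin (2024).

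## 3 The shape-restricted fit and the active-set algorithm

### 3.1 Candidate knots and basis functions

For each $j$, the candidate knots cut $[0,1]$ into *cells*. They may depend on the data, subject to one condition.

A4). For a fixed $C_0$, with probability tending to one, every cell has length between $(\log n)^2/n$ and $C_0n^{-1/(2k+1)}$.

For example, A4 holds for $m$ cells formed by equally spaced sample quantiles whenever $n^{1/(2k+1)}\le m\le n/(\log n)^3$.

The basis function, or *atom*, at a candidate knot $s$ of component $j$ is
$$
g_{js}=\sigma_j1\{x_j\ge s\}\quad(k_j=1),\qquad g_{js}=\sigma_j(x_j-s)_+\quad(k_j=2).
$$
The *free terms* are the constants, the coordinates of $z$, and those $x_j$ with $k_j=2$. The span of a set of atoms always includes the free terms.

Let $\mathcal S$ be the span of all atoms. A function in $\mathcal S$ is *feasible* if all its atom coefficients are nonnegative. Its *support* consists of the atoms with nonzero coefficients, and its *knots* are their locations. The SR-Cox estimator $\hat f$ minimizes $F$ over the feasible functions.

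### 3.2 The algorithm

We study the algorithm of Deng et al. (2021, Section 4), in the following form.

**Step 1.** Let $f_0$ minimize $F$ over the free terms, and set $t=0$.

**Step 2.** Compute $\gamma_t=\gamma(f_t)$, where
$$
\gamma(f)=\max\Big\{0,\ \max_{j,s}\big(-F'(f)[g_{js}]\big)\Big\}.
$$
If $\gamma_t=0$, stop. Otherwise form a working set from the support of $f_t$ and one atom attaining the maximum. Set $p=f_t$.

**Step 3.** Let $q$ minimize $F$ over the span of the working set. If $q$ is feasible, set $f_{t+1}=q$, increase $t$ by one, and return to Step 2.

**Step 4.** Otherwise move $p$ to the last feasible point on the segment from $p$ to $q$. Remove from the working set the atoms whose coefficients are now zero, and return to Step 3.

When the subproblems have unique solutions, $F(f_t)$ decreases strictly and no support is repeated, so the algorithm stops at $\hat f$. We set $f_t=\hat f$ for all later $t$.

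Every deletion undoes an earlier addition. The first $t$ iterations therefore use at most $2t+1$ ordinary Cox fits, each with at most $t$ atoms.

## 4 The number of iterations

Define
$$
N_n=\left(\frac n{\log^2n}\right)^{1/(2k+1)},\qquad \eta_n=N_n^{-2k}.
$$
Apart from its logarithm, $\eta_n$ is the usual squared error $n^{-2k/(2k+1)}$ for these shapes. Throughout, $c$ and $C$ are positive constants that depend only on the distribution of one observation and on $C_0$.

**Theorem 1.** *Assume A1–A4. With probability tending to one, every subproblem in Steps 1 and 3 has a unique solution, $\sup_t\|f_t\|_\infty\le C$, and simultaneously for all $t\ge1$,*
$$
c\,t^{-2k}\le\|f_t-f^\circ\|^2\le C\,(t^{-2k}+\eta_n).
$$
*The lower bound holds for every function in $\mathcal S$ with at most $t$ knots.*

Thus order $N_n$ iterations are necessary and sufficient for a squared error of order $\eta_n$. The theorem also shows that the number $K_n$ of knots of $\hat f$ is at least $cN_n$. Hence $CK_n$ iterations suffice, which gives a precise form to the observation of Deng et al.

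The next result compares the iterates with the exact maximizer.

**Theorem 2.** *Assume A1–A4. With probability tending to one, the following hold.*

*(a) For all $t\ge1$,*
$$
c\|f_t-\hat f\|^2\le F(f_t)-F(\hat f)\le C\left(t^{-2k}+\frac{N_n}{t}\,\eta_n+\eta_n^{5/4}\right).
$$
*The last term may be omitted if all components have order 1.*

*(b) Suppose that all components have the same order, and let $\ell$ be the length of the shortest cell. There is a $t_0\le CN_n$ such that, for all $t\ge0$,*
$$
F(f_{t_0+t})-F(\hat f)\le C\eta_n\exp\{-c\,t\,\ell^{2k}N_n^{2k-1}\}.
$$

By part (a), $\|f_t-\hat f\|=o_p(n^{-k/(2k+1)})$ on every admissible grid once $t$ is of larger order than $n^{1/(2k+1)}(\log n)^{6/5}$.

Part (b) is most useful when $\ell$ has order $n^{-1/(2k+1)}$. The objective is then within $\varepsilon<1/2$ of its minimum after
$$
O\big(n^{1/(2k+1)}(\log n)^{6/5}\log(1/\varepsilon)\big)
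$$
iterations.

The linear coefficients $\beta_t$ of $f_t$ settle earlier. For a function $a(V)$, put $\bar a(y)=E[aY(y)e^{f^\circ}]/E[Y(y)e^{f^\circ}]$, and define
$$
\mathcal H(a,g)=E\int\{a-\bar a(y)\}\{g-\bar g(y)\}Y(y)e^{f^\circ}\,d\Lambda_0(y).
$$
Let $\xi=z-\sum_j\zeta_j(x_j)$ be the coordinatewise residual of $z$ after projection, in this inner product, on the additive functions of $x$. The functions $\zeta_j$ form the least favorable direction, and $\mathcal I=\mathcal H(\xi,\xi^\top)$ is the efficient information (Huang, 1999).

**Theorem 3.** *Assume A1–A4, and suppose that the derivative of each $\zeta_j$ of order $k_j-1$ is Lipschitz. Let $t_n$ be an iteration number, possibly data-dependent, with $t_n/n^{1/(4k)}\to\infty$ in probability. Then*
$$
\sqrt n\,(\beta_{t_n}-\beta^\circ)\ \xrightarrow{d}\ N(0,\mathcal I^{-1}).
$$

## 5 Concluding remarks

Under A1–A4, the deletions made by the active-set algorithm cost at most a constant factor on the way to statistical accuracy. At every iteration until then, the error has the same order as that of the best spline with $t$ knots. This accounts for the advantage of convex over monotone fits in computing time.

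The results have three limitations. First, they count iterations to a stated accuracy. They do not give a sharp bound on the time of exact termination. Second, A3 excludes flat pieces of monotone effects and linear pieces of convex effects, where long intervals without knots can persist. Third, we have not treated the four shapes that impose monotonicity together with convexity or concavity, or grids that contain every observation. On such grids a subproblem can fail to have a finite solution.

## 6 Appendix

We take $n$ large and write $\epsilon_n=\log n/\sqrt n$, so that $\epsilon_n^2=\eta_n/N_n$. For an interval $I\subset[0,1]$, $|I|$ is its length and $|\varphi|_I=(\int_I\varphi^2)^{1/2}$.

Let $\pi_y^f$ be the probability distribution on the sample with weights proportional to $Y_i(y)e^{f(V_i)}$. Put
$$
S^f(y)=P_n[Y(y)e^f],\qquad A^f=e^f\int\frac{Y(y)}{S^f(y)}\,d\bar N(y).
$$
Then $F'(f)[\varphi]=P_n[(A^f-\delta)\varphi]$, and the second derivative of $F$ is $\int\operatorname{Cov}_{\pi_y^f}\,d\bar N$. We use the score $U(\varphi)=-F'(f^\circ)[\varphi]$ and the Bregman divergence
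$$
B(g,f)=F(g)-F(f)-F'(f)[g-f]=\int\mathrm{KL}(\pi_y^f\,\|\,\pi_y^g)\,d\bar N(y).
$$

### Sampling estimates

**Lemma 1.** *Let $b=1/\lceil n/(\log n)^{3/2}\rceil$. With probability tending to one, the following hold for all $j$ and all intervals $I,I'$.*

*(a) If $|I|\ge b$, then $P_n\{X_j\in I\}\le C|I|$, and both*
$$
P_n\{X_j\in I,\ \delta=1\}\quad\text{and}\quad P_n\{X_j\in I,\ T=y_*,\ X_l\in[\tfrac14,\tfrac34]\text{ for all }l\ne j\}
$$
*are at least $c|I|$. If $l\ne j$ and $|I||I'|\ge b$, then $P_n\{X_j\in I,X_l\in I'\}\le C|I||I'|$.*

*(b) $|U(z)|\le\epsilon_n$ and $|U(1\{x_j\in I\})|\le C\{\max(|I|,b)\log n/n\}^{1/2}$.*

*(c) For $\alpha=1,2$, all $v\in\mathcal S$ and all constants $a$,*
$$
P_n[1\{T=y_*\}|v-a|^\alpha]\ge c\|v\|_\alpha^\alpha.
$$

*Proof.* Since $nb/\log n\to\infty$, part (a) follows from Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$. Other intervals are handled by rounding their endpoints.

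For (b), put $A=e^{f^\circ}\Lambda_0(T)$. The variable $\delta-A$ is bounded and has conditional mean zero given $V$, so the same argument applies to $P_n[(\delta-A)\varphi]$. The processes $\bar N$ and $S^{f^\circ}$ are uniformly within $O_p(n^{-1/2})$ of their means, and the mean of $S^{f^\circ}$ is monotone and bounded below. Integration by parts gives
$$
\max_i|A_i^{f^\circ}-A_i|=O_p(n^{-1/2}),\tag{1}
$$
which completes (b).

For (c), we first note the population inequality
$$
E|v-a|^\alpha\ge c(|a|^\alpha+\|v\|_\alpha^\alpha).\tag{2}
$$
Indeed, subtracting the conditional expectation given $X$ bounds the coefficient of $z$. The lower bound on the density then allows us to integrate out coordinates of $x$, which bounds $a$ and each component. By A1, (2) remains true with the factor $1\{T=y_*\}$.

Suppose next that the components of $v$ are step functions on the fixed partition of mesh $b$.

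For $\alpha=2$ we use the matrix Chernoff bound (Tropp, 2012). It states that on a function space of dimension $m$ where $\sup g^2\le R\,Eg^2$, the inequality $P_ng^2\ge Eg^2/2$ holds for all $g$ with probability at least $1-me^{-n/(8R)}$. By (2), it applies with $m,R\le C/b$.

For $\alpha=1$, symmetrization and contraction bound the expected uniform deviation over $|a|+\|v\|_1\le1$ by
$$
Cn^{-1/2}+Cb^{-1}E\max_{j,I}\big|P_n[e\,1\{X_j\in I\}]\big|\le C\{\log n/(nb)\}^{1/2}\to0.
$$
Here $e$ is an independent random sign and $I$ ranges over the partition.

Finally, take any $v\in\mathcal S$ and average its components over this partition. The components are affine on cells of length at least $(\log n)^2/n$. By (a), the $\alpha$th power of the change, in either the empirical or the Lebesgue norm, is at most $Cbn(\log n)^{-2}\|v\|_\alpha^\alpha=o(1)\|v\|_\alpha^\alpha$. This proves (c). ∎

Until the proof of Theorem 3, we work on the event of Lemma 1 and A4, and the arguments are deterministic.

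An affine function has at least half of its largest modulus on a quarter of a cell. Hence Lemma 1(a) makes the empirical and Lebesgue $L^1$ and $L^2$ norms of a one-covariate spline comparable on every union of cells. This remains true when only survivors are counted.

If $f$ is bounded, the weights of $\pi_y^f$ are at most $C/n$, and are at least $c/n$ on survivors. Integrating the second derivative of $F$ gives two consequences. For bounded $f,g\in\mathcal S$,
$$
c\|g-f\|^2\le B(g,f)\le C\|g-f\|^2.\tag{3}
$$
For bounded $f$, with $a=f-f^\circ$,
$$
F'(f)[\varphi]=-U(\varphi)+P_n[wa\varphi]+O(P_n|a|\,P_n|\varphi|),\tag{4}
$$
where $0\le w\le C$, and $w\ge c$ on survivors. The constants in (3) and (4) depend on the bounds for the functions involved.

Let $f^*$ have linear coefficient $\beta^\circ$, and let its component $r_j^*$ be the centered step or linear interpolant of $r_j^\circ$ on the candidate grid. Then $f^*$ is feasible and $\|f^*-f^\circ\|_\infty\le C\sqrt{\eta_n}$. The atom coefficients of $r_j^*$ in an interval $I$ sum to at most $C(|I|+1/N_n)$. With $Q$ ranging over polynomials of degree less than $k_j$, A3 gives
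$$
\inf_Q\sup_I|r_j^*-Q|\le C(|I|^{k_j}+\sqrt{\eta_n}),\qquad
\inf_Q|r_j^*-Q|_I^2\ge c|I|^{2k_j+1}-C\eta_n|I|.\tag{5}
$$

We also need a bound on the score. Let $\varphi(x_j)$ be bounded, and monotone, convex or concave on $I$. Each of its level sets in $I$ consists of at most two intervals. Integrate Lemma 1(b) over the levels. The Cauchy–Schwarz inequality gives
$$
\int_0^C\big|\{x\in I:|\varphi(x)|>y\}\big|^{1/2}dy\le n^{-1}+C\sqrt{\log n}\,|\varphi|_I,
$$
and therefore
$$
|U(\varphi1_I)|\le C(\epsilon_n|\varphi|_I+\epsilon_n^2).\tag{6}
$$
If $r_j$ is bounded and has the required shape, apply (6) to $r_j-Q$ and $r_j^*-Q$, where $Q$ is a Taylor polynomial of $r_j^\circ$ on $I$. For $u_j=r_j-r_j^*$ this yields
$$
|U(u_j1_I)|\le C\epsilon_n\big(|u_j|_I+|I|^{k_j+1/2}+\sqrt{\eta_n|I|}\big)+C\epsilon_n^2.\tag{7}
$$

### Boundedness and the global error

Call $f$ *stationary* if it is feasible, minimizes $F$ over the span of its own support, and has $F(f)\le F(0)$. All the $f_t$ are stationary, and so is $\hat f$. The knots of a component of $f$ cut $[0,1]$ into intervals that we call *gaps*.

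**Lemma 2.** *$F$ has a unique minimizer on the span of any set of atoms. Every stationary $f$ satisfies $\|f\|_\infty\le C$.*

*Proof.* Let $\omega(x)=e^x-1-x$, and take $v\in\mathcal S$ with $\|v\|_1=1$. With $\pi_y=\pi_y^{f^*}$,
$$
B(f^*+v,f^*)=\int\log\{1+\pi_y[\omega(v-\pi_yv)]\}\,d\bar N\ge c.
$$
The inequality follows from $\omega(x)\ge\omega(-|x|)$, Jensen's inequality and Lemma 1(c).

On a cell $I$, Lemma 1(b) gives $|U(v_j1_I)|\le C(\log n)^{-1/2}\int_I|v_j|$. By (4), $F'(f^*)[v]=o(1)$ uniformly in $v$. Convexity now gives
$$
F(f^*+v)\ge F(f^*)+c\|v\|_1\quad\text{whenever }\|v\|_1\ge1.
$$
Thus minimizers exist. They are unique because $F$ is strictly convex on $\mathcal S$, modulo constants, by Lemma 1(c). Moreover, $\|f\|_1\le C$ for every stationary $f$.

For such an $f$, Jensen's inequality on the survivors gives $S^f\ge c$. Also $\int\log S^f\,d\bar N=F(f)+P_n[\delta f]\le C$, so $S^f\le C$ on a set of $\bar N$-measure at least $c$. Hence
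$$
A^f\le Ce^f\ \text{ for all subjects},\qquad A^f\ge ce^f\ \text{ for survivors}.
$$

The $L^1$ bound and the shapes imply that every component is bounded on $[1/4,3/4]$. They also imply that convex components are bounded below, and concave ones above, on all of $[0,1]$. Each remaining extreme value occurs at an endpoint, which by symmetry we take to be $0$.

Let the first gap of $r_j$ be $[0,s)$. Put $\varphi=1_{[0,s)}$ if $k_j=1$, and $\varphi=(1-x_j/s)_+$ if $k_j=2$. Stationarity gives
$$
P_n[A^f\varphi]=P_n[\delta\varphi]\in[cs,Cs].
$$

Suppose that a monotone or convex component has its maximum at $0$. Count only survivors with $X_j\le s/4$ and all other coordinates in $[1/4,3/4]$. This gives $cs\,e^{r_j(s/4)}\le Cs$. In the monotone case $r_j(0)=r_j(s/4)$. In the convex case $r_j(0)=\{4r_j(s/4)-r_j(s)\}/3$, and $r_j(s)\ge-C$. So all components are bounded above.

Suppose that a monotone or concave component has minimum $r_j(0)=-M<0$. On the first gap $r_j\le C-M\varphi$, and hence $A^f\le Ce^{-M\varphi}$. Since $\varphi e^{-M\varphi}\le1/M$, we obtain $cs\le Cs/M$. Thus $M\le C$. ∎

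It follows that $\gamma(f)\le C$ for stationary $f$, and that its components have uniformly bounded variation.

**Lemma 3.** *Every stationary $f$ satisfies*
$$
c\|f-f^*\|^2-C\eta_n\le F(f)-F(f^*)\le C\gamma(f).
$$

*Proof.* Put $u=f-f^*$. Sum (7) over $\lceil N_n\rceil$ equal intervals and use (4). This gives $|F'(f^*)[u]|\le C(\sqrt{\eta_n}\|u\|+\eta_n)$. The first inequality now follows from (3).

Stationarity gives $F'(f)[f]=0$. So for any feasible $g$, convexity implies
$$
F(f)-F(g)\le-F'(f)[g]\le\gamma(f)\times(\text{sum of the atom coefficients of }g).\tag{8}
$$
Take $g=f^*$. ∎

### The gradient controls the local error

**Lemma 4.** *Let $f$ be stationary. Put $\eta=\gamma(f)+\eta_n$, $h=\eta^{1/(2k_j)}$ and $u_j=r_j-r_j^*$. Then, for every interval $I$,*
$$
|u_j|_I^2\le C\eta\max(|I|,h).
$$

*Proof.* Lemma 3 gives $\|f-f^*\|^2\le C\eta$, so we may assume $\eta\le1$. Note that $h\ge1/N_n$ and $\eta h\ge\epsilon_n^2$.

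Let $H$ be the larger of $h$ and the length of the longest gap of $r_j$. For a constant $L\ge4$ to be chosen, let $E$ be the maximum of $|u_j|_I^2$ over intervals of length at most $LH$. Let $I_0$ attain it. Until $L$ is chosen, only constants written $C_L$ depend on it.

*The test function.* Consider the interval of length $LH$ immediately to the left of $I_0$. If it lies in $[0,1]$, it contains at least $L-2$ complete gaps. Choose one of them, $G$, with $|u_j|_G^2\le E/(L-2)$. Do the same on the right.

Let $J\supset I_0$ be the interval between the chosen gaps. On a side where no gap was chosen, extend $J$ to the end of $[0,1]$. Then $|J|\le3LH$ and $E\le|u_j|_J^2\le3E$.

Set $\varphi=-u_j$ on $J$. If $k_j=2$, continue $\varphi$ linearly to zero across each chosen gap. Set $\varphi=0$ elsewhere.

The function $\varphi$ belongs to $\mathcal S$. Its coefficient at an atom outside the support of $f$ equals that of $r_j^*$ if the knot lies in $J$, and is zero otherwise. Stationarity therefore gives
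$$
-F'(f)[\varphi]\le C_L\eta H.\tag{9}
$$

On a gap $G$, the function $r_j$ is a polynomial of degree less than $k_j$. The two parts of (5) together imply $|G|\sup_Gu_j^2\le C(|u_j|_G^2+\eta_n|G|)$. Consequently, for each chosen gap,
$$
|\varphi|_G^2\le C(E/L+\eta H),\qquad\text{and}\qquad|\varphi|_{[0,1]}^2\le C(E+\eta H).\tag{10}
$$

*The other components.* Let $J^+$ be an interval of length between $H$ and $5LH$ outside which $\varphi$ vanishes. For $l\ne j$, divide $[0,1]$ into intervals $I'$ with lengths between $\eta$ and $2\eta$. Since $\eta H\ge\epsilon_n^2\ge b$, Lemma 1(a) gives
$$
P_n[u_l^2\,1\{X_j\in J^+\}]\le C|J^+|\sum_{I'}|I'|\sup_{I'}u_l^2
\le C|J^+|\Big(\int_0^1u_l^2+\eta\,\mathrm{TV}(u_l)^2\Big)\le C_L\eta H,
$$
where TV denotes total variation.

The same bound holds for $z^\top(\beta-\beta^\circ)$ and for $f^*-f^\circ$, because both are uniformly $O(\sqrt\eta)$. Also $P_n|f-f^\circ|\le C\sqrt\eta$. By the Cauchy–Schwarz inequality, these terms and the remainder in (4) contribute at most $C_L\sqrt{\eta H}\sqrt{E+\eta H}$ to $|F'(f)[\varphi]|$.

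*The remaining terms.* By (10),
$$
-P_n[wu_j\varphi]\ge cE-C(E/L+\eta H).
$$
Apply (7) on $J$ and (6) on the chosen gaps. Since $\epsilon_n^2\le\eta H$,
$$
|U(\varphi)|\le C_L\sqrt{\eta H}\big(\sqrt E+H^{k_j+1/2}+\sqrt{\eta H}\big).
$$

Insert these estimates in (4) and (9), and fix $L$ so that $C/L\le c/2$. After absorbing the terms in $\sqrt E$, we obtain
$$
E\le C\big(\eta H+\sqrt{\eta H}\,H^{k_j+1/2}\big).\tag{11}
$$

If $H>h$, then (5) on the longest gap gives $cH^{2k_j+1}\le E+C\eta H$. With (11), this implies $H^{2k_j}\le C\eta$. So $H\le Ch$ in all cases, and (11) becomes $E\le C\eta h$. Covering $I$ by intervals of length at most $h$ completes the proof. ∎

### Progress in one iteration

The gradients $\gamma_t$ need not decrease, so we use their running minimum $\underline\gamma_t=\min_{t'\le t}\gamma_{t'}$.

**Lemma 5.** *For every $t$,*
$$
F(f_t)-F(f_{t+1})\ge c\,\frac{\underline\gamma_t^{\,2}}{(\underline\gamma_t+\eta_n)^{1-1/(2k)}}.
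$$

*Proof.* We may assume that the algorithm has not stopped. Write $f=f_t$ and $\gamma=\gamma_t$. Let $g_{j\tau}$ be the new atom, and define $\eta$ and $h$ as in Lemma 4.

Let $D$ be $\kappa$ times the fraction in the statement, where $\kappa\le1$ is a small constant. The other constants in this proof do not depend on $\kappa$. The fraction is increasing in $\underline\gamma_t$. Since $k_j\ge k$ and $\eta\le C$,
$$
D\le C\kappa\underline\gamma_t,\qquad D\le C\kappa\,\gamma^2h^{1-2k_j}\le C\kappa\,\eta h.\tag{12}
$$

Let $\theta(g)$ be the coefficient of the new atom in $g$. For $g$ in the span of the initial working set, stationarity of $f$ gives
$$
F(g)=F(f)-\gamma\theta(g)+B(g,f).\tag{13}
$$

Steps 3 and 4 trace a feasible polygonal path from $f$ to $f_{t+1}$, along which $F$ decreases. Every target $q$ has $F(q)<F(f)$, so $\theta(q)>0$ by (13). The new atom is therefore never removed.

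We follow the path until $\gamma\theta(p)$ first reaches $D$. Let $p$ be any point on this part of the path, and let $q$ be its current target. By (13),
$$
B(p,f)\le D,\qquad F(p)\ge F(f)-D.\tag{14}
$$

*(i) The point $p$ is bounded and close to $f$.* Modulo free terms, an atom is bounded by one and vanishes except between its knot and the nearer end of $[0,1]$. By Lemmas 1(a) and 2, its gradient at a stationary point is at most $C$ times the distance to that end. Thus every knot selected so far is at distance at least $\rho=c\underline\gamma_t$ from both ends.

Let $g$ be any point of the segment from $f$ to $p$. Its components have the required shapes and are affine on $[0,\rho)$ and on $(1-\rho,1]$. The supremum of such a component is bounded by a constant times the sum of its absolute end values and its $L^1$ norm. Therefore
$$
\|g\|_\infty\le C(1+\|g-f\|/\sqrt\rho).
$$
As long as $\|g-f\|^2\le\rho$, inequality (3) applies and gives $\|g-f\|^2\le CB(g,f)\le CD$. By (12), this is at most $\rho/2$ for small $\kappa$. Continuity along the segment now shows that
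$$
\|p\|_\infty\le C,\qquad\|p-f\|^2\le CD.\tag{15}
$$

*(ii) Knots near $\tau$ survive.* Suppose that component $j$ of $p$ has no knot in an open interval $I$ with $|I|\ge h$. Then (5), Lemma 4, (12) and (15) give $c|I|^{2k_j+1}\le C\eta|I|$. So $|I|\le Ch$.

Hence there are points $s<\tau<s'$ within distance $Ch$ of $\tau$, each of which is a knot of $p$ or an end of $[0,1]$. Subtract from the new atom a suitable combination of the atoms at these points and the free terms. The result $\psi$ is a signed indicator of $[\tau,s')$ if $k_j=1$, and a signed tent on $[s,s']$ if $k_j=2$. It lies in the span of the current working set and satisfies
$$
\theta(\psi)=1,\qquad\|\psi\|_\infty\le Ch^{k_j-1},\qquad\|\psi\|^2\le Ch^{2k_j-1}.
$$

*(iii) The target is substantially better than $p$.* Put $\mu=c_1\gamma h^{1-2k_j}$ with $c_1\le1$. Then $\|\mu\psi\|_\infty\le C\sqrt\eta\le C$. By (3), (13) and (15),
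$$
F(q)\le F(p+\mu\psi)\le F(f)-\gamma\mu+C(D+\mu^2h^{2k_j-1}).
$$
Choose $c_1$ small, and then $\kappa$ small. From (12) and (14),
$$
F(p)-F(q)\ge c\gamma^2h^{1-2k_j}-CD\ge D.\tag{16}
$$
In particular, the path cannot end before $\gamma\theta(p)$ reaches $D$.

*(iv) The objective falls as the new coefficient grows.* We have no uniform bound on $q$, so (3) is not available for it. Instead we claim that
$$
B(q,f)\le C\{B(q,p)+B(p,f)\}.\tag{17}
$$
For probability vectors with the same support, $\mathrm{KL}(\pi\|\pi')=\pi[\omega(\log(\pi'/\pi))]$. For bounded $x'$ and arbitrary $x$,
$$
\omega(x+x')=e^{x'}\omega(x)+(e^{x'}-1)x+\omega(x')\le C\{\omega(x)+\omega(x')\},
$$
because $\omega(x)\ge c\min(x^2,|x|)$. Apply this with $x=\log(\pi_y^q/\pi_y^p)$ and $x'=\log(\pi_y^p/\pi_y^f)$. By (15), $x'$ is bounded and $\pi_y^f\le C\pi_y^p$. Integration gives (17).

Let $v=q-p$ be the direction of motion. By (16),
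$$
-F'(p)[v]=F(p)-F(q)+B(q,p)\ge D+B(q,p).
$$
The definition of $B$, followed by (14) and (17), gives
$$
\gamma\theta(v)=-F'(f)[v]=-F'(p)[v]+B(q,f)-B(q,p)-B(p,f)\le-C\,F'(p)[v].
$$
Integrate this inequality along the path until $\gamma\theta(p)=D$. On that part of the path $F$ falls by at least $D/C$, and it does not increase afterwards. ∎

### Proof of Theorem 1

Existence, uniqueness and boundedness are given by Lemma 2.

Put $\Delta_t=F(f_t)-F(f^*)$. This sequence is nonincreasing, so Lemma 3 gives $\Delta_t\le C\underline\gamma_t$. Whenever $\Delta_t\ge\eta_n$, Lemma 5 implies
$$
\Delta_t-\Delta_{t+1}\ge c\Delta_t^{1+1/(2k)}.
$$
If also $\Delta_{t+1}>0$, convexity of $x\mapsto x^{-1/(2k)}$ gives $\Delta_{t+1}^{-1/(2k)}\ge\Delta_t^{-1/(2k)}+c$. Hence $\Delta_t\le\max(\eta_n,Ct^{-2k})$. The upper bound follows from Lemma 3 and $\|f^*-f^\circ\|^2\le C\eta_n$.

For the lower bound, take a component with $k_j=k$ and at most $t$ knots. By A3, its squared error on a gap $G$ is at least $c|G|^{2k+1}$. There are at most $t+1$ gaps, so Jensen's inequality gives $\sum_G|G|^{2k+1}\ge(t+1)^{-2k}$. ∎

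### Proof of Theorem 2

*(a)* Optimality of $\hat f$ gives $F'(\hat f)[f_t-\hat f]\ge0$. The first inequality then follows from (3).

We cannot use $g=\hat f$ in (8), because a convex or concave component of $\hat f$ may be very steep near an endpoint. Put $h=\eta_n^{1/4}$. For each component of order 2, replace $\hat r_j$ outside $[2h,1-2h]$ by its tangent lines at $2h$ and $1-2h$, using the slopes from inside that interval. Call the resulting feasible function $\tilde f$.

Let $Q$ be the tangent line of $r_j^\circ$ at $2h$. Since $\gamma(\hat f)=0$, Lemma 4 gives $|\hat r_j-Q|_{[0,4h]}\le Ch^{5/2}$. For a convex or concave function on an interval of length $4h$, the value and the one-sided slopes at the midpoint are bounded by its $L^2$ norm times $Ch^{-1/2}$ and $Ch^{-3/2}$, respectively. So $\hat r_j-Q$ has value $O(h^2)$ and slopes $O(h)$ at $2h$. The same holds at the other end.

It follows that $\tilde f$ is bounded, that its atom coefficients have a bounded sum, and that $\|\tilde f-\hat f\|^2\le Ch^5$. The difference $\tilde f-\hat f$ lies in the span of the support of $\hat f$. Thus
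$$
F(\tilde f)-F(\hat f)=B(\tilde f,\hat f)\le C\eta_n^{5/4}.
$$
If all components have order 1, then $\tilde f=\hat f$ and this term is absent.

Put $\tilde\Delta_t=F(f_t)-F(\tilde f)$. By (8), $\tilde\Delta_t\le C\underline\gamma_t$. While $\tilde\Delta_t>0$, Lemma 5 gives
$$
\tilde\Delta_t-\tilde\Delta_{t+1}\ge c\min\Big\{\tilde\Delta_t^{1+1/(2k)},\ \frac{\tilde\Delta_t^2}{\eta_nN_n}\Big\}.
$$
Suppose that $\tilde\Delta_t>0$. At each of the first $t$ iterations, either $\tilde\Delta^{-1/(2k)}$ increases by at least $c$, or $\tilde\Delta^{-1}$ increases by at least $c/(\eta_nN_n)$. One alternative occurs at least $t/2$ times. Hence $\tilde\Delta_t\le C(t^{-2k}+\eta_nN_n/t)$, which proves (a).

*(b)* Write $e_t=F(f_t)-F(\hat f)$. By (a), $e_t\le C\eta_n$ for $t\ge N_n$. Each iteration with $\underline\gamma_t>\eta_n$ decreases $e_t$ by at least $c\eta_n/N_n$. So there is a $t_0\le CN_n$ such that $\underline\gamma_t\le\eta_n$ and $e_t\le C\eta_n$ for all $t\ge t_0$.

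For $v\in\mathcal S$, the absolute atom coefficients sum to at most $C\ell^{-k}\|v\|$. This follows by bounding the value or slope on each cell in terms of the integral of $|v_j|$ over that cell. Taking $v=\hat f-f_t$ and using (3), we find
$$
e_t=-F'(f_t)[v]-B(\hat f,f_t)\le C\gamma_t\ell^{-k}\|v\|-c\|v\|^2\le C\gamma_t^2\ell^{-2k}.
$$
Since $e_t$ is nonincreasing, $\gamma_t$ may be replaced by $\underline\gamma_t$ in the last bound. For $t\ge t_0$, Lemma 5 now gives
$$
e_t-e_{t+1}\ge c\,\underline\gamma_t^{\,2}N_n^{2k-1}\ge c\,\ell^{2k}N_n^{2k-1}e_t.
$$
This proves (b). ∎

### Proof of Theorem 3

By A1 and (2), $\mathcal H(v,v)$ is comparable with $\|v\|^2$ on additive functions. So $\xi$ exists and $\mathcal I$ is positive definite.

Write $f=f_{t_n}$, $a=f-f^\circ$ and $\rho_n=t_n^{-2k}+\eta_n=o_p(n^{-1/2})$. By Theorem 1 and the comparison of norms, $\|a\|^2+P_na^2\le C\rho_n$ with probability tending to one.

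Additive functions with bounded linear coefficients and with components of uniformly bounded supremum and variation form a Donsker class. So do their products with a fixed bounded variable (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Section 2.10). Hence, for a fixed bounded $\Gamma$ and random members $g_n$ of such a class,
$$
Pg_n^2\xrightarrow{p}0\quad\Longrightarrow\quad(P_n-P)[\Gamma g_n]=o_p(n^{-1/2}),\tag{18}
$$
where $P$ is the distribution of one observation.

Form $\xi_n$ from $\xi$ by replacing each $\zeta_j$ with its step or linear interpolant at the knots of $f$. Stationarity gives $F'(f)[\xi_n]=0$. The interpolation error on a gap $G$ is at most $C|G|^{k_j}$, and A3 gives $\sum_G|G|^{2k_j+1}\le C\|a\|^2$. Therefore
$$
P|\xi_n-\xi|^2+P_n|\xi_n-\xi|^2\le C\rho_n.
$$
By (1) and (18), $U(\xi_n-\xi)=o_p(n^{-1/2})$. Equation (4) then shows that $F'(f)[\xi]=o_p(n^{-1/2})$.

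Since $a$ and $\xi$ are bounded, Taylor's formula gives
$$
F'(f)[\xi]=-U(\xi)+P_n[a\hat\Gamma]+O(P_na^2),\qquad
\hat\Gamma=e^{f^\circ}\int\frac{Y(y)\{\xi-\pi_y^{f^\circ}\xi\}}{S^{f^\circ}(y)}\,d\bar N(y).
$$
As in (1), $\hat\Gamma$ is uniformly within $O_p(n^{-1/2})$ of the bounded variable $\Gamma=e^{f^\circ}\int Y(\xi-\bar\xi)\,d\Lambda_0$. By (18) and the orthogonality that defines $\xi$,
$$
P_n[a\hat\Gamma]=\mathcal H(a,\xi)+o_p(n^{-1/2})=\mathcal I(\beta_{t_n}-\beta^\circ)+o_p(n^{-1/2}).
$$
We conclude that
$$
\sqrt n\,(\beta_{t_n}-\beta^\circ)=\mathcal I^{-1}\sqrt n\,U(\xi)+o_p(1).
$$
Here $U(\xi)$ is the Cox score for the fixed bounded covariate $\xi(V)$, evaluated at the truth. So $\sqrt n\,U(\xi)\to N(0,\mathcal I)$ in distribution (Andersen and Gill, 1982). ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10.

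Bredies, K., Carioni, M., Fanzon, S. and Walter, D. (2024). Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. *Mathematical Programming* 205.

Chakrabarty, D., Jain, P. and Kothari, P. (2014). Provable submodular minimization using Wolfe's algorithm. *Advances in Neural Information Processing Systems* 27.

Chen, Y. and Samworth, R. J. (2016). Generalized additive and index models with shape constraints. *Journal of the Royal Statistical Society B* 78.

Chung, Y., Ivanova, A., Hudgens, M. G. and Fine, J. P. (2018). Partial likelihood estimation of isotonic proportional hazards models. *Biometrika* 105.

De Loera, J. A., Haddock, J. and Rademacher, L. (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing* 49.

Deng, G., Xu, G., Wang, X., Fu, Q. and Qin, J. (2021). Active-set algorithms based statistical inference for shape-restricted generalized additive Cox regression models. arXiv:2106.15735.

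Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Annals of Statistics* 29.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2008). The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scandinavian Journal of Statistics* 35.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Annals of Statistics* 27.

Lacoste-Julien, S. and Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. *Advances in Neural Information Processing Systems* 28.

Lang, J., Liu, Y. and Qin, J. (2024). Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions. arXiv:2407.06532.

Lawson, C. L. and Hanson, R. J. (1974). *Solving Least Squares Problems*. Prentice-Hall.

Luss, R., Rosset, S. and Shahar, M. (2012). Efficient regularized isotonic regression with application to gene–gene interaction search. *Annals of Applied Statistics* 6.

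Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation* 28.

Siegel, J. W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory* 68.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wolfe, P. (1976). Finding the nearest point in a polytope. *Mathematical Programming* 11.
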